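\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Nonlinear Inductive Matrix Completion\\ with Nearly Optimal Numbers of Users and Ratings}
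\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear inductive matrix completion models a rating as the inner product of two one-layer networks, applied to the features of a user and of an item. With $d$ Gaussian features and $k$ hidden units, the recovery guarantee of Zhong, Song, Jain and Dhillon covers the sigmoid activation and draws new data at every iteration. Its sample bound is polynomial in $d$ and can be exponential in $k$, even for well-conditioned weights.

We give a polynomial-time algorithm for sigmoid, tanh and ReLU that converges to the true weights from one sample of $\wt O(d+\poly(k))$ users and items and $\wt O(kd+\poly(k))$ ratings. Here $\wt O$ hides fixed powers of the condition number and of logarithms. Both leading terms are necessary. For every $k\le d$ and bounded condition number, we show that $O(d)$ users and items and $O(kd)$ ratings make the Hessian at the ground truth positive definite, apart from the rescaling directions of ReLU. We also prove that unconstrained gradient descent on the squared loss converges locally at a linear rate for ReLU, which was left open in that work.
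\end{abstract}

\section{Introduction}

A recommendation system sees few ratings, but it often has a feature vector for every user and item. Inductive matrix completion (IMC) \cite{jd13,xjz13} uses these features through a bilinear predictor $\langle U^\top x,V^\top y\rangle$ with $U,V\in\R^{d\times k}$. Its nonlinear version (NIMC), analyzed by Zhong, Song, Jain and Dhillon \cite{zsjd18}, applies an activation function $\phi$ on each side and predicts $\langle\phi(U^\top x),\phi(V^\top y)\rangle$.

This problem has two sample sizes: the number $n$ of users and items, and the number $m$ of observed ratings. The features must span $\R^d$ and there are $2kd$ unknowns, so the best one can hope for is $n\approx d$ and $m\approx kd$. The known guarantees for NIMC are far from this. For sigmoid and tanh, \cite{zsjd18} shows that the Hessian at a given point near the ground truth is positive definite when
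\[
n,\ m\ \gtrsim\ \poly(k)\cdot\lambda^4\kappa^2\, d\log^2 d .
\]
Here $\kappa$ is the condition number of the weights and $\lambda=\sigma_1^k/(\sigma_1\cdots\sigma_k)$. That work treats $k$ as a constant, and the assumption matters: if half of the singular values are $1$ and half are $2$, then $\kappa=2$ but $\lambda=2^{k/2}$. Its convergence theorem needs a new sample for each gradient step. Its recovery theorem, with sample size $\poly(d)\log(1/\epsilon)$, is for sigmoid only, and the tensor used for initialization vanishes for tanh and ReLU. Convergence of gradient descent for ReLU is posed there as an open problem.

In this paper we reach both $n\approx d$ and $m\approx kd$. The following statements hold for all three activations.
\begin{itemize}
\item \emph{Recovery.} A polynomial-time algorithm recovers the weights to any accuracy from $\wt O(d+\poly(k))$ users and items and $\wt O(kd+\poly(k))$ ratings (Theorem~\ref{thm:recovery}). Neither bound depends on $\lambda$ or on the accuracy. Exact recovery requires $n\ge d$ and $m\ge 2kd-k$ (Proposition~\ref{prop:lower}).
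\item \emph{Local geometry.} For every $k\le d$, the Hessian at the ground truth is at least $1/\poly(\kappa)$, transversally to the symmetries, once $n\ge\poly(\kappa)\,d$ and $m\ge\poly(\kappa)\,kd$ (Theorem~\ref{thm:hessian}). These bounds have no logarithmic factors.
\item \emph{Local convergence.} Gradient descent on one fixed sample converges linearly from every point of a ball whose radius does not depend on $d$, $n$ or $m$ (Theorem~\ref{thm:local}). This includes the squared loss with ReLU, with no constraint or regularizer.
\end{itemize}
The main obstacle is that we have fewer independent feature vectors than unknowns, by a factor of about $k$. So we can neither pass to independent ratings nor rely on the empirical Hessian being close to its expectation. We use the low-rank structure of the rating matrix to reduce to questions about one unit at a time, each of dimension $O(d)$.

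We do not optimize the powers of $\kappa$, and ours are large. For small $k$ and large $\kappa$, the explicit local bounds of \cite{zsjd18} can have the better dependence on $\kappa$.

\subsection{Related work}

\emph{Inductive matrix completion}: The linear model has been studied through alternating minimization \cite{jd13}, convex relaxation \cite{xjz13} and nonconvex local methods \cite{zdg18,zn22}, and recently with noise and inexact features \cite{ym26}. For the nonlinear model, the closest work after \cite{zsjd18} is that of Na, Luo, Yang, Wang and Kolar \cite{nlywk20}. They allow two different activations and responses from an unknown exponential family. For a pairwise pseudo-likelihood they show local strong convexity and linear convergence, with sample size nearly linear in $d$. They include ReLU by fixing a row of $U$, and refer to earlier tensor methods for a warm start. Our setting is noiseless. Our concern is global recovery with the right dependence on $k$ and $d$ in both sample sizes.

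\emph{Neural networks}: Tensor methods for one-hidden-layer networks appear in \cite{jsa15,zsjbd17}. From \cite{zsjbd17} we take the idea of estimating a subspace first and decomposing a small tensor inside it. Local convergence without resampling is known for such networks \cite{s17,zywg19,fcl18}. Iterative subspace estimation is also used for general multi-index models with independent samples \cite{dikz25,dlb25}.

\emph{Techniques}: We use the small-ball method \cite{km15}, together with an argument in the spirit of rank-sparsity incoherence \cite{cspw11}. Steps proportional to the loss go back to Polyak \cite{p69}, and the advantages of the absolute loss in low-rank recovery are developed in \cite{lzsv18,ccdddd19}. Our regularity condition has the form used for Wirtinger flow \cite{cls15}. We control ReLU rescalings by the balancing law of \cite{dhl18}. The initialization combines residual corrections, as in singular value projection \cite{jmd10}, with Jennrich's algorithm \cite{lra93,bcmv14}.

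\medskip\noindent{\bf Notations.} The letters $C$ and $c$ denote large and small positive absolute constants, which may change between occurrences. We write $a\lesssim b$ for $a\le Cb$. In particular, no constant hides a dependence on $k$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

\medskip\noindent{\bf Roadmap.} Section~\ref{sec:form} gives the model and the recovery guarantee. Section~\ref{sec:main} states the local results and describes the initialization. All proofs are in the appendix.

\section{Problem Formulation}\label{sec:form}

We use the model of \cite{zsjd18}. The user features $x_1,\dots,x_{n_1}$ and the item features $y_1,\dots,y_{n_2}$ are independent $\N(0,I_d)$ vectors. The multiset $\Omega$ consists of $m$ user-item pairs, drawn uniformly with replacement and independently of the features. For $\theta=(U,V)$ with columns $u_l,v_l\in\R^d$, $l\in[k]$, let
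\[
A_\theta(x,y)=\phi(U^\top x)^\top\phi(V^\top y),
\]
where $\phi$ is sigmoid, tanh or ReLU. We observe the features, and the ratings $A=A_{\theta^*}$ on $\Omega$. We assume that $k\le d$ and that all $k$ singular values of $U^*$ and of $V^*$ lie in $[1,\kappa]$. This covers the normalization $\sigma_k=1$ of \cite{zsjd18}. We take $\kappa\ge2$, so that powers of $\kappa$ absorb constants. For a failure probability $\delta\in(0,1/2)$, put
\[
n=\min\{n_1,n_2\},\qquad L=\log(n_1n_2m/\delta).
\]

Permuting the pairs $(u_l,v_l)$ does not change $A_\theta$. Neither does replacing a pair by $(-u_l,-v_l)$ for tanh, or by $(tu_l,v_l/t)$ with $t>0$ for ReLU. We call parameters related by these operations \emph{equivalent}.

\begin{theorem}[Recovery Guarantee]\label{thm:recovery}
Let $\phi$ be sigmoid, tanh or ReLU. There is an algorithm, given $k,\kappa,\delta$ and the data, with the following property. If
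\begin{equation}\label{eq:global}
n\ge(\kappa L)^C\,(d+k^C)\qquad\text{and}\qquad m\ge(\kappa L)^C\,(kd+k^C),
\end{equation}
then with probability at least $1-\delta$ its iterates converge to a parameter $\theta'$ equivalent to $\theta^*$. For every $\epsilon\in(0,1/2)$, they come within Frobenius distance $\epsilon$ of $\theta'$ in time $\poly(n_1,n_2,m)\log(1/\epsilon)$.
\end{theorem}

Time is measured in real arithmetic operations and evaluations of $\phi$. One-dimensional Gaussian integrals and matrix decompositions are needed only to inverse polynomial accuracy, and we treat them as exact.

The next statement shows that when $d\ge k^C$, both conditions in \eqref{eq:global} are optimal up to the factor $(\kappa L)^C$.

\begin{proposition}[Lower Bound]\label{prop:lower}
Fix any features and any $\Omega$ with $n<d$ or $m<2kd-k$. For every measurable estimator, the set of $\theta^*$ for which it returns a parameter equivalent to $\theta^*$ has Lebesgue measure zero.
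\end{proposition}

The algorithm ends with gradient descent. Let $\hE$ and $\hP$ denote averages and frequencies over $\Omega$, and let $\|Z\|_{\Omega,q}=(\hE|Z|^q)^{1/q}$. With $r_\theta=A_\theta-A$ and $J_\theta=\nabla_\theta A_\theta$, define for $q\in\{1,2\}$
\begin{equation}\label{eq:loss}
f_q(\theta)=\tfrac12\|r_\theta\|_{\Omega,q}^2,\qquad
\nabla f_1(\theta)=\|r_\theta\|_{\Omega,1}\,\hE[\sgn(r_\theta)J_\theta],\qquad
\nabla f_2(\theta)=\hE[r_\theta J_\theta].
\end{equation}
At nonsmooth points these formulas define $\nabla f_q$, with $\sgn(0)=0$ and, for ReLU, $\phi'(0)=0$. The function $f_2$ is the squared loss of \cite{zsjd18}. Gradient descent on $f_1$ is the subgradient method for the absolute loss, with steps proportional to the current loss.

\section{Main Results}\label{sec:main}

For ReLU the loss is constant along rescalings, so curvature can hold only transversally to them. The following definition lets us treat the three activations together. A direction is written $\Delta=(\dot U,\dot V)$, and the columns of $\dot U$ and $\dot V$ are $a_l$ and $b_l$.

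\begin{definition}\label{def:cone}
For sigmoid and tanh, let $\cM=\{\theta^*\}$ and let $\cC$ be the set of all directions. For ReLU, let
\[
\cM=\{(U^*D,V^*D^{-1}):D\text{ positive diagonal}\},\qquad
\cC=\{\Delta:\langle a_l,u_l^*\rangle\langle b_l,v_l^*\rangle\ge0\text{ for all }l\}.
\]
Let $\dist(\theta)$ be the Frobenius distance from $\theta$ to the closed set $\cM$. Put $\bar k=k+L$ and $\bar d=d+L$.
\end{definition}

The cone $\cC$ contains the normal space of $\cM$ at each of its points.

\subsection{Local Geometry}

\begin{theorem}[Positive Definiteness of the Hessian]\label{thm:hessian}
There is $\mu=\kappa^{-C}$ such that, if
\[
n\ge\kappa^C(d+\log(1/\delta))\qquad\text{and}\qquad m\ge\kappa^C(kd+\log(1/\delta)),
\]
then with probability at least $1-\delta$,
\begin{equation}\label{eq:smallball}
\hP\big(|\langle J_{\theta^*},\Delta\rangle|\ge\mu\|\Delta\|_F\big)\ge\mu\qquad\text{for all }\Delta\in\cC.
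\end{equation}
In particular, $\nabla^2f_2(\theta^*)[\Delta,\Delta]=\hE\langle J_{\theta^*},\Delta\rangle^2\ge\mu^3\|\Delta\|_F^2$ for all $\Delta\in\cC$.
\end{theorem}

\noindent{\bf Remark.} Neither the curvature nor the required number of users depends on $k$. Property \eqref{eq:smallball} is stronger than a bound on the Hessian, since it survives the deletion of any small fraction of the ratings. This will let us set aside the ratings on which a ReLU changes sign.

\subsection{Local Linear Convergence}

\begin{theorem}[Convergence on a Fixed Sample]\label{thm:local}
There is a radius $R=(k\kappa)^{-C}$ with the following property. Suppose that
\begin{align}
&q=1,\qquad n\ge\kappa^C(\bar d+\bar kL),\qquad m\ge\kappa^C\bar k\bar d,\qquad\text{or}\label{eq:q1}\\
&q=2,\qquad n\ge\kappa^C\bar k\bar dL,\qquad m\ge\kappa^C\bar k\bar dL.\label{eq:q2}
\end{align}
Then with probability at least $1-\delta$, the following hold for all $\theta_0$ with $\|\theta_0-\theta^*\|_F\le R$.
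\begin{enumerate}
\item[(I)] Let $\Lambda=\kappa^2k$, except that $\Lambda=\kappa^2k+\bar d\,\|\theta_0-\theta^*\|_F^2$ for ReLU with $q=2$. For every $0<\eta\le c/\Lambda$, the iterates $\theta_{t+1}=\theta_t-\eta\nabla f_q(\theta_t)$ satisfy
\[
\|\theta_{t+1}-\theta_t\|_F^2\le\dist(\theta_t)^2\le(1-\eta\kappa^{-C})^t\,\|\theta_0-\theta^*\|_F^2 .
\]
Hence they converge linearly to a point of $\cM$.
\item[(II)] If $q=2$ and $\phi$ is sigmoid or tanh, then $\nabla^2f_2(\theta_0)\succeq\kappa^{-C}I$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark.} The case $q=2$ of (I) answers the ReLU question of \cite{zsjd18}. No entry of $U$ is fixed, so no lower bound on an entry of $U^*$ is needed. Part (II) holds on the whole ball at once, and $\theta_0$ may depend on the data. Both losses need $\wt O(kd)$ ratings. We use $f_1$ in Theorem~\ref{thm:recovery} because it needs only $\wt O(d)$ users and items.

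\subsection{Initialization}\label{sec:init}

By Gaussian integration by parts,
\begin{equation}\label{eq:M}
M(\theta):=\E[A_\theta(x,y)\,xy^\top]=U\diag\big(\E\phi'(u_l^\top x)\,\E\phi'(v_l^\top y)\big)V^\top .
\end{equation}
So $M(\theta^*)$ reveals the column spaces of $U^*$ and $V^*$. Estimating it directly to the accuracy $R$ would cost a factor $\poly(k)$ in both sample sizes. We instead estimate the moment of the current residual, whose fluctuations shrink with the current error.

Let $T=\lceil\log_2(\sqrt{2k}/R)\rceil$. Split the users into $2T$ groups of nearly equal size, and do the same for the items. Block $b$ consists of the $b$-th user group, the $b$-th item group and the ratings between them. Round $t=1,\dots,T$ has two steps.
\begin{enumerate}
\item Let $\wh\theta$ be the current estimate and let $r=A-A_{\wh\theta}$. On block $2t-1$, compute
\begin{equation}\label{eq:Mhat}
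\wh M=\hE\big[(r-\hE r)(x-\bar x)(y-\bar y)^\top\big],
\end{equation}
where $\bar x,\bar y$ are the mean user and item features of the block. Let $P,Q\in\R^{d\times k}$ contain the top $k$ left and right singular vectors of $M(\wh\theta)+\wh M$. In the first round, replace $A_{\wh\theta}$ and $M(\wh\theta)$ by zero.
\item On block $2t$, estimate moments of the rating against $P^\top x$ and $Q^\top y$. Decompose these $k$-dimensional tensors as in Lemma~\ref{lem:tensor} to obtain the next $\wh\theta$.
\end{enumerate}

\begin{theorem}[Initialization]\label{thm:init}
Assume \eqref{eq:global}. For ReLU, assume also that $\|u_l^*\|=\|v_l^*\|$ for all $l$. With probability at least $1-\delta$, the estimate after each round $t\le T$ satisfies
\[
\|\wh U-U^*\|\le2^{-t},\qquad\|\wh V-V^*\|\le2^{-t},
\]
up to a permutation of the units and, for tanh, sign changes of the pairs $(u_l,v_l)$.
\end{theorem}

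\noindent{\bf Remark.} The extra assumption for ReLU only selects a representative of $\theta^*$, and we remove it in Appendix~\ref{app:recovery}. The additive term $k^C$ in \eqref{eq:global} comes from step 2 alone.

\section{Conclusion}

For well-conditioned weights and $d\ge\poly(k)$, NIMC can be solved in polynomial time with about as many users as features and about as many ratings as unknowns. The local results hold for all $k\le d$. We do not know whether an efficient initialization can avoid the additive $\poly(k)$ term. Sharp powers of $\kappa$ and convergence from a random start also remain open.

\appendix
\section*{Appendix}

\section{Notation}

For a matrix $H$ and a set of rows $I$, the submatrix on those rows is $H_I$. The sub-Gaussian and sub-exponential norms are
\[
\|Z\|_{\psi_2}=\sup_{p\ge2}p^{-1/2}\|Z\|_{L^p},\qquad \|Z\|_{\psi_1}=\sup_{p\ge2}p^{-1}\|Z\|_{L^p}.
\]
An event holds \emph{w.h.p.} if it fails with probability at most $e^{-C_0L}$, where $C_0$ can be made any constant by adjusting the other constants. Our hypotheses always give $n,m\ge\kappa d$. A union bound over $\poly(n_1n_2mL)$ such events costs at most $\delta/4$. The numbers $u_l^\top x$ and $v_l^\top y$ are called pre-activations. All three activations satisfy $0\le\phi'\le1$.

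\section{Preliminaries}

\begin{fact}\label{fac:rows}
Let $H\in\R^{p\times s}$ have i.i.d.\ rows $h$ with $\|\langle h,a\rangle\|_{\psi_2}\le\sigma\|a\|$ for all $a$. With probability at least $1-4e^{-t}$,
\begin{enumerate}
\item[(I)] $\|p^{-1}H^\top H-\E hh^\top\|\lesssim\sigma^2\big(\sqrt{(s+t)/p}+(s+t)/p\big)$;
\item[(II)] $\|H_I\|^2\lesssim\sigma^2\big(s+t+\sqrt{p|I|}\big)$ for all $I\subseteq[p]$.
\end{enumerate}
\end{fact}
\begin{proof}
Part (I), with failure probability $2e^{-t}$, is \cite[Remark 5.40]{v12}. For a fixed $I$ of size $i$, it gives $\|H_I\|^2\lesssim\sigma^2(i+s+t')$ with failure probability $2e^{-t'}$. Take $t'=t+2i\log(ep/i)$, and sum over the at most $(ep/i)^i$ sets of each size. Finally, $i\log(ep/i)\le2\sqrt{pi}$.
\end{proof}

\begin{fact}\label{fac:standard}
We use the following published inequalities.
\begin{enumerate}
\item[(I)] \emph{Matrix Bernstein \cite{t12}.} Let $B_1,\dots,B_p$ be i.i.d.\ $s_1\times s_2$ matrices with $\|B_i\|\le b$ and $\|\E B_iB_i^\top\|,\|\E B_i^\top B_i\|\le\nu$. With probability at least $1-(s_1+s_2)e^{-t}$, their average is within $C(\sqrt{\nu t/p}+bt/p)$ of $\E B_1$ in spectral norm.
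\item[(II)] \emph{Gaussian Poincar\'e inequality \cite{p86}.} If $z$ is Gaussian with covariance at most $I$, $h$ is locally Lipschitz and $p\ge2$, then $\|h(z)-\E h(z)\|_{L^p}\lesssim\sqrt p\,\big\|\,\|\nabla h(z)\|\,\big\|_{L^p}$.
\item[(III)] \emph{VC inequality (\cite[Section 8.3]{v18} with bounded differences).} Take $p$ i.i.d.\ samples and a class of sets of VC dimension $v$. With probability at least $1-e^{-t}$, the frequency of every set in the class is within $C\sqrt{(v+t)/p}$ of its probability.
\end{enumerate}
\end{fact}

The next fact gives each pre-activation some independent randomness. It replaces the change of density that produces the factor $\lambda$ in \cite{zsjd18}.

\begin{fact}\label{fac:split}
Let $\sigma_k(U)\ge1/2$ and $W=U(U^\top U)^{-1}$, so that $\|W\|\le2$. A vector $x\sim\N(0,I_d)$ can be realized as $x=W\xi+x'$, where $\xi\sim\N(0,I_k/8)$ and $x'$ is an independent centered Gaussian with covariance between $I/2$ and $I$. Moreover, $U^\top x=\xi+U^\top x'$.
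\end{fact}
\begin{proof}
Give $x'$ the covariance $I-WW^\top/8$, and note that $U^\top W=I_k$.
\end{proof}

\section{Proof Sketch}

On the full user-item grid, the derivative of the ratings in a direction $\Delta$ has the form $\dot FG^\top+F\dot G^\top$. Projecting away the column space of $F$ separates the $k$ units, so $O(d)$ users suffice to bound its Frobenius norm from below. We then show that this norm cannot sit on a small set of entries, and the VC inequality transfers that property to $\Omega$ (Appendix~\ref{app:hessian}).

Near $\theta^*$, linearization is accurate on all but a small set of ratings. On that set the term quadratic in $\Delta$ can be large, but for ReLU it enters the descent inequality with a favorable sign (Appendix~\ref{app:local}).

For the initialization, we show that an error $\varepsilon$ in spectral norm gives a residual with fluctuations of order $\varepsilon\sqrt k$. So $\wt O(kd)$ ratings suffice to halve the error. Apart from projecting the weights, the tensor step turns a subspace error only into a rescaling of the columns, and this loses no factor of $k$ (Appendix~\ref{app:init}).

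\section{Positive Definiteness of the Hessian}\label{app:hessian}

In this section we write $U,V$ for $U^*,V^*$.

\subsection{One unit}

\begin{lemma}\label{lem:unit}
Let $l\in[k]$, $a\in\R^d$ and $g\in\R^k$. For ReLU, assume $a\perp u_l$. Put $h(x)=\phi'(u_l^\top x)\,a^\top x+g^\top\phi(U^\top x)$. Then
\[
\Var h\gtrsim\kappa^{-3}\|a\|^2+\kappa^{-4}\|g\|^2 .
\]
If $a=0$, then $\Var h\gtrsim\kappa^{-1}\|g\|^2$.
\end{lemma}
\begin{proof}
Use Fact~\ref{fac:split}. Suppose first that $a=0$. Given $x'$, the variables $\phi(\xi_j+u_j^\top x')$ are independent. The $j$-th has conditional variance at least $c$ when $|u_j^\top x'|\le1$, and this event has probability at least $c/\kappa$. This proves the last claim.

In general, let $x''=x-\xi_lWe_l$. It is independent of $\xi_l$, and its covariance is between $I/2$ and $I$. Put
\[
s=u_l^\top x'',\qquad z=u_l^\top x=s+\xi_l,\qquad\beta=a^\top We_l,\qquad\alpha=(a-\beta u_l)^\top x'' .
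\]
Given $x''$, the other pre-activations are constant, and
\[
h=\alpha\,\phi'(z)+\beta\,z\phi'(z)+g_l\,\phi(z)+\text{constant}.
\]
When $|s|\le1$, the conditional density of $z$ is at least $c$ on $[-1,1]$.

For sigmoid and tanh, the functions $1,\phi,\phi',z\phi'$ are linearly independent on $[-1,1]$. Indeed, a linear relation extends to $\R$ by analyticity. Letting $z\to\pm\infty$ removes $1$ and $\phi$, and dividing by $\phi'$ removes the other two. Hence $\Var(h\mid x'')\gtrsim(\alpha^2+\beta^2)\one_{|s|\le1}$. For ReLU, $z\phi'=\phi$ and $1,\phi,\phi'$ are linearly independent in $L^2[-1,1]$. Hence $\Var(h\mid x'')\gtrsim\alpha^2\one_{|s|\le1}$.

The standard deviation $\sigma$ of $s$ is at most $\kappa$. So $\Pr[|s|\le1]\gtrsim\kappa^{-1}$ and $\E[(s/\sigma)^2\one_{|s|\le1}]\gtrsim\kappa^{-3}$. Writing $\alpha$ as a multiple of $s$ plus an independent Gaussian gives
\[
\E[\alpha^2\one_{|s|\le1}]\gtrsim\kappa^{-3}\E\alpha^2\gtrsim\kappa^{-3}\|a-\beta u_l\|^2 .
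\]
For ReLU, $\|a-\beta u_l\|\ge\|a\|$. For the other activations, use $\|a\|^2\le2\|a-\beta u_l\|^2+2\kappa^2\beta^2$. In both cases $\Var h\gtrsim\kappa^{-3}\|a\|^2$. Finally, the case $a=0$ and the triangle inequality give
\[
\kappa^{-1/2}\|g\|\lesssim(\Var h)^{1/2}+\|a\|\lesssim\kappa^{3/2}(\Var h)^{1/2}.\qedhere
\]
\end{proof}

\subsection{The fully observed matrix}

The mean of $\phi(U^\top x)$ can have norm of order $\sqrt k$. We remove it by taking differences. Let $p_1=\lfloor n_1/2\rfloor$ and $p_2=\lfloor n_2/2\rfloor$. Define $F,\dot F\in\R^{p_1\times k}$ by
\begin{align*}
F_{il}&=p_1^{-1/2}\big(\phi(u_l^\top x_{2i-1})-\phi(u_l^\top x_{2i})\big),\\
\dot F_{il}&=p_1^{-1/2}\big(\phi'(u_l^\top x_{2i-1})\,a_l^\top x_{2i-1}-\phi'(u_l^\top x_{2i})\,a_l^\top x_{2i}\big).
\end{align*}
Define $G,\dot G\in\R^{p_2\times k}$ in the same way from $v_l$, $b_l$ and the items. Put
\[
Z=\dot FG^\top+F\dot G^\top .
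\]
Then $\sqrt{p_1p_2}\,Z_{ij}$ is a signed sum of the four values of $\langle J_{\theta^*},\Delta\rangle$ on $\{x_{2i-1},x_{2i}\}\times\{y_{2j-1},y_{2j}\}$.

\begin{lemma}\label{lem:grid}
Let $\gamma=c\kappa^{-24}$ and $n\ge\kappa^C(d+\log(1/\delta))$. With probability at least $1-\delta/2$, the following hold for all $\Delta\in\cC$.
\begin{enumerate}
\item[(I)] $\|Z\|_F\gtrsim\kappa^{-5}\|\Delta\|_F$.
\item[(II)] Every set $S$ of at most $\gamma^2p_1p_2$ entries satisfies $\sum_{(i,j)\in S}Z_{ij}^2\le\frac12\|Z\|_F^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $l$, consider the vector $(\phi'(u_l^\top x)x,\phi(U^\top x))\in\R^{d+k}$. The difference of two independent copies is sub-Gaussian with $\sigma\lesssim\kappa$, by $|\phi'|\le1$ and Fact~\ref{fac:standard}(II). Apply Fact~\ref{fac:rows}(I) with $t=\log(Ck/\delta)$. For all $l$, the empirical second moment of the differences is within $c\kappa^{-4}$ of its expectation. Lemma~\ref{lem:unit} then gives
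\begin{equation}\label{eq:unit-emp}
\sigma_k(F)^2\gtrsim\kappa^{-1},\qquad\min_g\|\dot Fe_l+Fg\|^2\gtrsim\kappa^{-3}\|a_l\|^2,
\end{equation}
where for ReLU the second bound assumes $a_l\perp u_l$.

Next apply Fact~\ref{fac:rows}(II) to $\sqrt{p_1}F$, to the odd-numbered users and to the even-numbered users. The $i$-th row of $\dot F$ has norm at most $p_1^{-1/2}(\|\dot U^\top x_{2i-1}\|+\|\dot U^\top x_{2i}\|)$. So, for all $\dot U$ and all $I$ with $|I|\le\gamma p_1$,
\begin{equation}\label{eq:upper}
\|F\|\lesssim\kappa,\qquad\|\dot F\|_F\lesssim\|\dot U\|_F,\qquad
\|F_I\|^2\lesssim\kappa^2\sqrt\gamma,\qquad\|\dot F_I\|_F^2\lesssim\sqrt\gamma\,\|\dot U\|_F^2 .
\end{equation}
The bounds \eqref{eq:unit-emp} and \eqref{eq:upper} also hold on the item side. The rest of the proof is deterministic.

Proof of (I). Let $\Pi$ be the projection onto the orthogonal complement of the column space of $F$. For sigmoid and tanh, \eqref{eq:unit-emp} gives
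\[
\|Z\|_F^2\ge\|\Pi\dot FG^\top\|_F^2\ge\sigma_k(G)^2\sum_l\|\Pi\dot Fe_l\|^2\gtrsim\kappa^{-4}\|\dot U\|_F^2 .
\]
The same holds for $\dot V$, which proves (I) in this case.

For ReLU, write $a_l=a_l^\perp+\alpha_lu_l$ and $b_l=b_l^\perp+\beta_lv_l$, with $a_l^\perp\perp u_l$ and $b_l^\perp\perp v_l$. Let $\Delta^\perp$ be the direction formed by the perpendicular parts, and let $Z^\perp$ be its matrix. Since $z\phi'(z)=\phi(z)$, the radial parts add $F\diag(\alpha)$ to $\dot F$ and $G\diag(\beta)$ to $\dot G$. The projections remove these terms, so the argument above gives $\|\Delta^\perp\|_F\lesssim\kappa^2\|Z\|_F$. Also $Z=Z^\perp+F\diag(\alpha+\beta)G^\top$. By \eqref{eq:unit-emp} and \eqref{eq:upper},
\[
\kappa^{-1}\|\alpha+\beta\|\lesssim\|Z\|_F+\|Z^\perp\|_F\lesssim\|Z\|_F+\kappa\|\Delta^\perp\|_F\lesssim\kappa^3\|Z\|_F .
\]
On $\cC$ we have $\alpha_l\beta_l\ge0$. Hence $\|\Delta\|_F^2\le\|\Delta^\perp\|_F^2+\kappa^2\|\alpha+\beta\|^2\lesssim\kappa^{10}\|Z\|_F^2$.

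Proof of (II). Let $S_i=\{j:(i,j)\in S\}$ and $I=\{i:|S_i|>\gamma p_2\}$. Then $|I|\le\gamma p_1$, and \eqref{eq:upper} gives
\[
\sum_{(i,j)\in S}(\dot FG^\top)_{ij}^2\le\|\dot F_I\|_F^2\|G\|^2+\sum_{i\notin I}\|e_i^\top\dot F\|^2\|G_{S_i}\|^2\lesssim\kappa^2\sqrt\gamma\,\|\dot U\|_F^2 .
\]
Exchanging rows and columns bounds the contribution of $F\dot G^\top$. By (I), $\sum_SZ_{ij}^2\lesssim\kappa^{12}\sqrt\gamma\,\|Z\|_F^2$. This is at most $\frac12\|Z\|_F^2$ when the constant in $\gamma$ is small.
\end{proof}

\subsection{The partially observed matrix}

\begin{proof}[Proof of Theorem~\ref{thm:hessian}]
Condition on features for which Lemma~\ref{lem:grid} holds. Let $\Delta\in\cC$ have norm one, and let $S$ be the set of entries with $Z_{ij}^2\ge\|Z\|_F^2/(4p_1p_2)$. It carries at least three quarters of $\|Z\|_F^2$, so $|S|>\gamma^2p_1p_2$ by (II). By (I), for each $(i,j)\in S$, one of the four corresponding user-item pairs has $|\langle J_{\theta^*},\Delta\rangle|\ge c\kappa^{-5}$. These quadruples are disjoint. So the inequality holds on at least a fraction $\gamma^2/9$ of all $n_1n_2$ pairs.

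The sets $\{J\in\R^{2kd}:|\langle J,\Delta\rangle|\ge c\kappa^{-5}\}$ are unions of two halfspaces, so they form a class of VC dimension $O(kd)$. Given the features, the elements of $\Omega$ are i.i.d. Suppose that $m\ge C\gamma^{-4}(kd+\log(1/\delta))$. By Fact~\ref{fac:standard}(III), with probability at least $1-\delta/2$, the frequency in $\Omega$ is at least $\gamma^2/18$ for every unit $\Delta\in\cC$. This proves \eqref{eq:smallball}.

The formula for the Hessian holds because $r_{\theta^*}=0$ and, almost surely, no pre-activation at $\theta^*$ vanishes.
\end{proof}

\section{Local Linear Convergence}\label{app:local}

Fix $\mu$ from Theorem~\ref{thm:hessian}. Let $\tau=(k\kappa)^{-C}$ and $R=\tau^2$. The exponent in $\tau$ and those in \eqref{eq:q1} and \eqref{eq:q2} are chosen large compared with the exponent in $\mu$. Put
\[
N=\min\{n,m\},\qquad\iota=\bar d\,(1/n+L/m).
\]
Then
\begin{equation}\label{eq:small}
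\iota+\bar kL/N\le\kappa^{-C}\ \text{ in both cases},\qquad
\bar k\iota+\bar k\sqrt{L/N}\le\kappa^{-C}\ \text{ if }q=2 .
\end{equation}
We use two nonnegative functions of the pair $(x,y)$, defined by
\[
w^2=k+\|U^{*\top}x\|^2+\|V^{*\top}y\|^2,\qquad s_\Delta^2=\|\dot U^\top x\|^2+\|\dot V^\top y\|^2 .
\]
Let $\cB_0\subseteq\Omega$ be the set of ratings for which some pre-activation at $\theta^*$ lies in $[-2\tau,2\tau]$.

\subsection{Small sets of ratings}

\begin{lemma}\label{lem:typical}
The following hold w.h.p.
\begin{enumerate}
\item[(I)] $\|x\|^2+\|y\|^2\lesssim\bar d$ and $w^2\lesssim\kappa^2\bar k$ for every user-item pair.
\item[(II)] $\hE[\one_\cB s_\Delta^2]\lesssim(\hP(\cB)^{1/2}+\iota)\|\Delta\|_F^2$ for all $\cB\subseteq\Omega$ and all $\Delta$. In particular, $\hE s_\Delta^2\lesssim\|\Delta\|_F^2$.
\item[(III)] $\hP(\cB_0)\lesssim k\tau+L/N$, and $\hP(w^2>t)\lesssim e^{-ct/(\kappa^2k)}+L/N$ for all $t\ge0$.
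\item[(IV)] For all $\pi\in(0,1]$, all $\cB\subseteq\Omega$ with $\hP(\cB)\lesssim\pi+L/N$, and all $\Delta$,
\begin{align*}
\hE[\one_\cB w^2]&\lesssim\kappa^2\big(k\pi^{1/2}+\bar kL/N\big),\\
\hE[\one_\cB w^2s_\Delta^2]&\lesssim\kappa^2\big(k\pi^{1/4}+\bar k\sqrt{L/N}+\bar k\iota\big)\|\Delta\|_F^2 .
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
Part (I) follows from Gaussian tail bounds.

Proof of (II). By the Chernoff bound, a binomial variable with mean $\nu$ is w.h.p.\ at most $2\nu+CL$. So every user has at most $K=\lceil2m/n_1+CL\rceil\le m$ ratings. Sort the ratings by user and deal them cyclically into $K$ classes. Each class has at most $2m/K$ ratings and no repeated user. Given the sampled indices, the user features within a class are i.i.d.\ Gaussian. Apply Fact~\ref{fac:rows}(II) to each class. If $\cB_j$ is the part of $\cB$ in class $j\in[K]$, then
\[
\Big\|\sum_{(x,y)\in\cB}xx^\top\Big\|\lesssim K\bar d+\sum_{j=1}^K\sqrt{(m/K)|\cB_j|}\le K\bar d+\sqrt{m|\cB|}.
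\]
Divide by $m$, and argue in the same way for the items.

Proof of (III). Fix a set of Gaussian measure $\nu$ in $\R^d$. The fraction of users in it is w.h.p.\ at most $2\nu+CL/n_1$. By a second Chernoff bound, given the features, the fraction of ratings whose user lies in it is at most $4\nu+CL/N$. The same holds for items. The bound for $\cB_0$ follows, because $\|u_l^*\|,\|v_l^*\|\ge1$. For the tail, use $\Pr[\|U^{*\top}x\|^2>t]\le2e^{-t/(4\kappa^2k)}$ and its analogue for $V^*$. Apply the preceding bound at the $O(L)$ multiples of $\kappa^2k$ in the range allowed by (I). Monotonicity covers the other values of $t$.

Proof of (IV). By (III) and $\min\{a,b\}\le\sqrt{ab}$, the set $\cB(t)=\cB\cap\{w^2>t\}$ satisfies
\[
\hP(\cB(t))\lesssim\pi^{1/2}e^{-ct/(\kappa^2k)}+L/N .
\]
By (I), $\one_\cB w^2=\int_0^{C\kappa^2\bar k}\one_{\cB(t)}\,dt$. Averaging gives the first bound. For the second, apply (II) to $\cB(t)$ and integrate.
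\end{proof}

\subsection{A regularity condition}

From now on, assume \eqref{eq:smallball} and the conclusions of Lemma~\ref{lem:typical}. Together they hold with probability at least $1-\delta$, and the rest of the section is deterministic.

\begin{lemma}\label{lem:regular}
Let $\theta^\sharp=(U^*D,V^*D^{-1})$ be a nearest point of $\cM$ to $\theta$, where $D=I$ for sigmoid and tanh. Put $\Delta=\theta-\theta^\sharp$ and $\rho=\|\Delta\|_F$. If $\rho\le R$ and $I/2\preceq D\preceq2I$, then
\[
\langle\nabla f_q(\theta),\Delta\rangle\ge f_q(\theta)\ge\frac{\mu^4\rho^2}{128},\qquad
\|\nabla f_q(\theta)\|_F^2\lesssim(\kappa^2k+\bar d\rho^2)f_q(\theta).
\]
The term $\bar d\rho^2$ is needed only for ReLU with $q=2$.
\end{lemma}
\begin{proof}
Write $r=r_\theta$, $\ell=\langle J_\theta,\Delta\rangle$ and $s=s_\Delta$. Let $\cB=\cB_0\cup\{s>\tau\}$. By Markov's inequality, $\hP(s>\tau)\lesssim R^2/\tau^2=\tau^2$. So $\hP(\cB)\lesssim k\tau+L/N$, and in particular $\hP(\cB)\le\mu/2$.

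\emph{Ratings outside $\cB$.} No pre-activation vanishes on the segment from $\theta^\sharp$ to $\theta$. Along this segment, $|\nabla^2_\theta A_\theta[\Delta,\Delta']|\le2s_\Delta s_{\Delta'}$ for every $\Delta'$. For sigmoid and tanh this uses $|\phi|,|\phi'|,|\phi''|\le1$, and for ReLU it uses $\phi''=0$. By Taylor's theorem,
\begin{equation}\label{eq:good}
|r-\langle J_{\theta^\sharp},\Delta\rangle|+|\ell-r|\lesssim s^2\le\tau s\qquad\text{outside }\cB .
\end{equation}

\emph{The loss.} We have $\langle J_{\theta^\sharp},\Delta\rangle=\langle J_{\theta^*},\wt\Delta\rangle$, where $\wt\Delta=(\dot UD^{-1},\dot VD)$ has norm at least $\rho/2$. For ReLU, minimality of $\theta^\sharp$ gives $\langle a_l,u_l^\sharp\rangle=\langle b_l,v_l^\sharp\rangle$ for all $l$, so $\wt\Delta\in\cC$. By \eqref{eq:smallball} and \eqref{eq:good},
\begin{equation}\label{eq:sharp}
\|r\|_{\Omega,q}\ge\hE[\one_{\cB^c}|r|]\ge(\mu-\hP(\cB))\frac{\mu\rho}2-C\tau\rho\ge\frac{\mu^2\rho}8 .
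\end{equation}
This is the stated lower bound on $f_q$.

\emph{Ratings in $\cB$.} We claim that every rating satisfies
\begin{equation}\label{eq:bad}
|\ell-2r|\lesssim ws .
\end{equation}
For sigmoid and tanh, $|\ell|$ and $|r|$ are both at most $\sqrt{2k}\,s$. For ReLU, consider one unit. Let its pre-activations be $z,z'$ at $\theta^\sharp$ and $z+\alpha,z'+\beta$ at $\theta$. It contributes $r_l=\phi(z+\alpha)\phi(z'+\beta)-\phi(z)\phi(z')$ to $r$, and two terms to $\ell$. Since $\phi(t)=t\phi'(t)$, the first of these terms satisfies
\[
\alpha\phi'(z+\alpha)\phi(z'+\beta)-r_l
=z\big(\phi'(z)-\phi'(z+\alpha)\big)\phi(z')+z\phi'(z+\alpha)\big(\phi(z')-\phi(z'+\beta)\big).
\]
If $\phi'(z)\ne\phi'(z+\alpha)$, then $|z|\le|\alpha|$. So the right side is at most $|\alpha||z'|+|z||\beta|$ in absolute value. The second term obeys the same bound by symmetry. Summing over the units and applying Cauchy--Schwarz proves \eqref{eq:bad}.

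\emph{Descent.} Let $e=|\ell-r|$ outside $\cB$ and $e=|\ell-2r|$ on $\cB$. In both cases, $\sgn(r)\ell\ge|r|-e$. By \eqref{eq:loss} and H\"older's inequality,
\[
\langle\nabla f_q(\theta),\Delta\rangle\ge\|r\|_{\Omega,q}^2-\|r\|_{\Omega,q}\|e\|_{\Omega,q}.
\]
Use \eqref{eq:good}, \eqref{eq:bad} and Lemma~\ref{lem:typical}(IV) with $\pi=k\tau$, together with Cauchy--Schwarz when $q=1$. This gives
\begin{align*}
\|e\|_{\Omega,1}&\lesssim\tau\rho+\kappa\big(k(k\tau)^{1/2}+\bar kL/N\big)^{1/2}\rho,\\
\|e\|_{\Omega,2}&\lesssim\tau\rho+\kappa\big(k(k\tau)^{1/4}+\bar k\sqrt{L/N}+\bar k\iota\big)^{1/2}\rho .
\end{align*}
By \eqref{eq:small} and the choice of $\tau$, we get $\|e\|_{\Omega,q}\le\mu^2\rho/16\le\frac12\|r\|_{\Omega,q}$. Hence $\langle\nabla f_q(\theta),\Delta\rangle\ge f_q(\theta)$.

\emph{The gradient.} For a unit direction $\Delta'$, \eqref{eq:loss} gives
\[
\langle\nabla f_q(\theta),\Delta'\rangle\le\|r\|_{\Omega,q}\,\|\langle J_\theta,\Delta'\rangle\|_{\Omega,q}.
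\]
For sigmoid and tanh, $|\langle J_\theta,\Delta'\rangle|\le\sqrt{2k}\,s_{\Delta'}$, so the last factor is $O(\sqrt k)$. For ReLU, $|\langle J_\theta,\Delta'\rangle|\le(2w+s)s_{\Delta'}$, and we use Lemma~\ref{lem:typical}(IV) with $\pi=1$. If $q=1$, then $\hE w^2\lesssim\kappa^2k$, and Cauchy--Schwarz bounds the factor by $C\kappa\sqrt k$. If $q=2$, then $\hE[w^2s_{\Delta'}^2]\lesssim\kappa^2k$ and $s^2\lesssim\bar d\rho^2$. So the square of the factor is $O(\kappa^2k+\bar d\rho^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

\begin{proof}
Proof of (I). Put $\rho=\|\theta_0-\theta^*\|_F$ and $\rho_t=\dist(\theta_t)$. We show by induction that
\begin{equation}\label{eq:induction}
\rho_t^2+\sum_{j<t}\|\theta_{j+1}-\theta_j\|_F^2\le\rho^2 .
\end{equation}
This is clear for $t=0$. Assume it for $t$.

For ReLU, we first check the condition on $D$ in Lemma~\ref{lem:regular}. Let $I_l(\theta)=\|u_l\|^2-\|v_l\|^2$. At every $\theta$ we have $\langle\nabla_{u_l}A_\theta,u_l\rangle=\langle\nabla_{v_l}A_\theta,v_l\rangle$. So the linear terms cancel in a gradient step, and
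\[
|I_l(\theta_{j+1})-I_l(\theta_j)|\le\|\theta_{j+1}-\theta_j\|_F^2 .
\]
With \eqref{eq:induction}, this gives $|I_l(\theta_t)-I_l(\theta^*)|\lesssim\kappa\rho$. Let $\theta^\sharp$ be a nearest point of $\cM$ to $\theta_t$, and let $h=\max\{D_{ll},D_{ll}^{-1}\}$. Then $|I_l(\theta^\sharp)-I_l(\theta_t)|\lesssim\kappa h\rho$. On the other hand,
\[
|I_l(\theta^\sharp)-I_l(\theta^*)|=\big|(D_{ll}^2-1)\|u_l^*\|^2+(1-D_{ll}^{-2})\|v_l^*\|^2\big|\ge h^2-1,
\]
because the two summands have the same sign. Hence $h^2-1\lesssim\kappa hR$, which forces $h\le2$.

So Lemma~\ref{lem:regular} applies to $\theta_t$ for every activation. Since $\eta\le c/\Lambda$, it gives $\|\theta_{t+1}-\theta_t\|_F^2\le\eta f_q(\theta_t)$ and
\[
\rho_{t+1}^2\le\|\theta_{t+1}-\theta^\sharp\|_F^2\le\rho_t^2-2\eta f_q(\theta_t)+\|\theta_{t+1}-\theta_t\|_F^2\le\rho_t^2-\eta f_q(\theta_t).
\]
This proves \eqref{eq:induction} for $t+1$. It also gives $\|\theta_{t+1}-\theta_t\|_F\le\rho_t$ and $\rho_{t+1}^2\le(1-\eta\mu^4/128)\rho_t^2$.

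Proof of (II). Let $\Delta=\theta_0-\theta^*$, define $\cB$ as in the proof of Lemma~\ref{lem:regular}, and let $\|\Delta'\|_F=1$. Then
\[
\nabla^2f_2(\theta_0)[\Delta',\Delta']\ge\hE\langle J_{\theta_0},\Delta'\rangle^2-2\hE[|r_{\theta_0}|s_{\Delta'}^2].
\]
Outside $\cB$ we have $|\langle J_{\theta_0}-J_{\theta^*},\Delta'\rangle|\le2\tau s_{\Delta'}$. As in \eqref{eq:sharp}, the first term is therefore at least $\mu^4/64$. Next, $|r_{\theta_0}|\le\sqrt{2k}\,\tau$ outside $\cB$, and $|r_{\theta_0}|\le2k\le2w^2$ on $\cB$. By Lemma~\ref{lem:typical}(IV) and \eqref{eq:small}, the second term is at most $\mu^4/128$.
\end{proof}

\section{Initialization and Recovery}\label{app:init}

\subsection{Perturbation in spectral norm}

\begin{lemma}\label{lem:lipschitz}
Let $\|\wh U-U^*\|\le\varepsilon\le1/2$, and let $g\in\R^k$ be a unit vector. Then $Y=g^\top(\phi(\wh U^\top x)-\phi(U^{*\top}x))$ satisfies $\|Y-\E Y\|_{\psi_1}\lesssim\kappa\varepsilon$.
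\end{lemma}
\begin{proof}
Write $Y$ as the integral of its derivative along the segment from $U^*$ to $\wh U$. Every $U$ on this segment has singular values in $[1/2,2\kappa]$. So it suffices to show, for such $U$, for $\|\dot U\|\le1$ and for $p\ge2$, that
\[
S=\sum_lg_l\,\phi'(u_l^\top x)\,a_l^\top x\qquad\text{satisfies}\qquad\|S-\E S\|_{L^p}\lesssim\kappa p .
\]

Write $x=W\xi+x'$ as in Fact~\ref{fac:split}, and let $h=U^\top x'$. The Gaussian smoothing $\chi(t)=\E\phi'(\xi_1+t)$ satisfies $|\chi|,|\chi'|,|\chi''|\lesssim1$. Let $\zeta_l=\phi'(\xi_l+h_l)-\chi(h_l)$. Given $x'$, the pairs $(\zeta_l,\xi_l)$ are independent and centered, and $|\zeta_l|\le1$. The matrix $B=\diag(g)\dot U^\top W$ has $\|B\|_F\le2$. We have
\[
S=\underbrace{\sum_lg_l\chi(h_l)a_l^\top x}_{S_1}+\underbrace{\sum_lg_l\zeta_la_l^\top x'}_{S_2}+\underbrace{\sum_{l\ne j}B_{lj}\zeta_l\xi_j}_{S_3}+\underbrace{\sum_lB_{ll}\zeta_l\xi_l}_{S_4}.
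\]
Let $\Gamma(x)=(\sum_lg_l^2(a_l^\top x)^2)^{1/2}$. By Minkowski's inequality, $\Gamma(x)$ and $\Gamma(x')$ have $L^p$ norm $O(\sqrt p)$.

The gradient of $S_1$ with respect to $(\xi,x')$ has norm $O(1+\kappa\Gamma(x))$. So Fact~\ref{fac:standard}(II) gives $\|S_1-\E S_1\|_{L^p}\lesssim\kappa p$.

For $S_2$, Hoeffding's inequality given $x'$ yields $\|S_2\|_{L^p}\lesssim\sqrt p\,\|\Gamma(x')\|_{L^p}\lesssim p$.

The sum $S_3$ is four times the average, over all $I\subseteq[k]$, of $\sum_{l\in I}\zeta_l\sum_{j\notin I}B_{lj}\xi_j$. For fixed $I$, apply Hoeffding's inequality given $x'$ and $(\xi_j)_{j\notin I}$. The Euclidean norm of the coefficient vector has $L^p$ norm $O(\sqrt p\,\|B\|_F)$. Hence $\|S_3\|_{L^p}\lesssim p$.

Given $x'$, the terms of $S_4$ are independent, with sub-Gaussian norms $O(|B_{ll}|)$. So $S_4$ differs from its conditional mean by $O(\sqrt p)$ in $L^p$. That mean is $\frac18\sum_lB_{ll}\chi'(h_l)$, which is $O(\kappa)$-Lipschitz in $x'$. By Fact~\ref{fac:standard}(II), $\|S_4-\E S_4\|_{L^p}\lesssim\kappa\sqrt p$.
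\end{proof}

\subsection{The moment of the residual}

The next two lemmas are applied to one block. In them, $n_1,n_2,n,m$ are the sizes of that block, while $L$ keeps its value for the whole sample.

\begin{lemma}\label{lem:moment}
Let $r=A-A_{\wh\theta}$ for a fixed $\wh\theta$ with $\|\wh U-U^*\|,\|\wh V-V^*\|\le\varepsilon\le1/2$. Alternatively, let $r=A$ and $\varepsilon=1$. If $n,m\ge(\kappa L)^Cd$, then w.h.p.\ the matrix \eqref{eq:Mhat} satisfies
\[
\|\wh M-\E[r\,xy^\top]\|\le(\kappa L)^C\,\varepsilon\,\Big(\sqrt{d/n}+\sqrt{kd/m}\Big).
\]
\end{lemma}
\begin{proof}
We have $r=\varepsilon\langle g(x),h(y)\rangle$, where
\[
g(x)=\begin{pmatrix}\varepsilon^{-1}\big(\phi(U^{*\top}x)-\phi(\wh U^\top x)\big)\\ \phi(\wh U^\top x)\end{pmatrix},\qquad
h(y)=\begin{pmatrix}\phi(V^{*\top}y)\\ \varepsilon^{-1}\big(\phi(V^{*\top}y)-\phi(\wh V^\top y)\big)\end{pmatrix}.
\]
When $r=A$, take $g=\phi(U^{*\top}x)$ and $h=\phi(V^{*\top}y)$ instead. By Lemma~\ref{lem:lipschitz} and Fact~\ref{fac:standard}(II), $\|\langle g-\E g,a\rangle\|_{\psi_1}\lesssim\kappa\|a\|$ for all $a$. Also $\|\E g\|\lesssim\kappa\sqrt k$. The same bounds hold for $h$. In particular, $\|g(x_i)\|,\|h(y_j)\|\lesssim\kappa\sqrt kL$ w.h.p. Now
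\[
r-\E r=\varepsilon\langle g-\E g,h\rangle+\varepsilon\langle\E g,h-\E h\rangle .
\]
Conditioning on $y$ in the first term, we conclude that w.h.p.
\begin{equation}\label{eq:rbound}
|r(x_i,y_j)-\E r|\le b:=C\varepsilon\kappa^2\sqrt kL^2\qquad\text{for all }i,j .
\end{equation}

\emph{From the population to the grid.} Let $z=(1,x,g(x)-\E g)$. Its marginals along unit vectors have $L^4$ norm $O(\kappa)$, and $\|z\|\lesssim\kappa\sqrt dL$ w.h.p. By Cauchy--Schwarz, setting $z$ to zero outside this event changes $\E zz^\top$ by at most $\kappa^2/n$ in norm. Fact~\ref{fac:standard}(I), applied to the truncated vectors, shows that w.h.p.
\[
\Big\|\frac1{n_1}\sum_iz_iz_i^\top-\E zz^\top\Big\|\le e_1:=C\kappa^2\sqrt{dL^3/n}\le1 .
\]
Put $\wt x=x-\bar x$, $\wh K_g=n_1^{-1}\sum_i\wt x_ig(x_i)^\top$ and $K_g=\E[xg^\top]$. The blocks of the last display give
\[
\|\bar x\|\le1,\qquad\Big\|\frac1{n_1}\sum_i\wt x_i\wt x_i^\top\Big\|\le2,\qquad\|\wh K_g-K_g\|\le2e_1 .
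\]
Also $\|K_g\|\lesssim\kappa$. The same statements hold on the item side. The vectors $\wt x_i$ sum to zero, so the average of $(r-\E r)\wt x\wt y^\top$ over the full grid is $\varepsilon\wh K_g\wh K_h^\top$. This is within $C\varepsilon\kappa e_1$ of $\varepsilon K_gK_h^\top=\E[r\,xy^\top]$.

\emph{From the grid to $\Omega$.} Condition on the features. For fixed weights $|t_{ij}|\le1$, the matrix $t_{ij}\wt x_i\wt y_j^\top$ at a uniform pair $(i,j)$ has norm $O(\bar d)$ and variance parameter $O(\bar d)$. By Fact~\ref{fac:standard}(I), its averages over $\Omega$ and over the grid differ w.h.p.\ by $O(\sqrt{\bar dL/m})$. Apply this with $t=(r-\E r)/b$ and with $t=1$ in
\[
\wh M=\hE[(r-\E r)\wt x\wt y^\top]-(\hE r-\E r)\,\hE[\wt x\wt y^\top].
\]
The grid average of $\wt x\wt y^\top$ is zero, and $|\hE r-\E r|\le b$ by \eqref{eq:rbound}. So $\wh M$ is within $Cb\sqrt{\bar dL/m}$ of $\varepsilon\wh K_g\wh K_h^\top$.
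\end{proof}

\subsection{Decomposition inside a subspace}

Let $H_j(z)=(-1)^je^{\|z\|^2/2}\nabla^je^{-\|z\|^2/2}$ be the Hermite tensor of order $j$. For scalar $z\sim\N(0,1)$, let $c_j(s)=\E[\phi(sz)H_j(z)]$. Put $o=2$ for ReLU and $o=3$ for sigmoid and tanh.

\begin{lemma}\label{lem:coeff}
Let $s\in[1,\kappa]$. Then $c\le c_1(s)\le\kappa$ and $c\le|c_o(s)/c_1(s)|\le1$. For sigmoid and ReLU, $c_0(s)\ge c$. For sigmoid and tanh, the function $\varrho=-c_3/c_1$ satisfies $\varrho'(s)\gtrsim\kappa^{-3}$.
\end{lemma}
\begin{proof}
For ReLU, $c_0=c_2=s/\sqrt{2\pi}$ and $c_1=s/2$. For sigmoid, $c_0=1/2$. For sigmoid and tanh, integration by parts gives
\[
c_1=s\,\E\phi'(sz),\qquad c_3=s\,\E[\phi'(sz)(z^2-1)].
\]
The upper bound on $c_1$ is immediate, and the lower bound comes from the event $|sz|\le1$. Moreover, $\varrho(s)=1-\E_sz^2$, where $\E_s$ refers to the density proportional to $\phi'(sz)e^{-z^2/2}$.

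The function $\chi=-\phi''/\phi'$ is $\tanh(t/2)$ for sigmoid and $2\tanh t$ for tanh. Differentiating in $s$ and substituting $t=sz$ gives
\[
\varrho'(s)=s^{-3}\Cov_s\big(t^2,t\chi(t)\big)=\tfrac12s^{-3}\,\E_s\big[(t^2-t'^2)(t\chi(t)-t'\chi(t'))\big],
\]
where $t'$ is an independent copy of $t$. Both $t^2$ and $t\chi(t)$ increase strictly with $|t|$. So the integrand is nonnegative, and $\varrho'(s)>0$ for all $s>0$. For $s\ge1$, the density of $t$ is at least $c$ on $[0,3]$. The event $t\in[2,3]$, $t'\in[0,1]$ then gives $\varrho'(s)\gtrsim s^{-3}$. Since $\varrho(0+)=0$, we also get $0<\varrho(1)\le\varrho(s)\le1$ for $s\ge1$.
\end{proof}

\begin{lemma}\label{lem:tensor}
Let $P,Q\in\R^{d\times k}$ be fixed matrices with orthonormal columns such that
\[
\|(I-PP^\top)U^*\|\le\zeta,\qquad\|(I-QQ^\top)V^*\|\le\zeta,\qquad\zeta\le1/2 .
\]
For ReLU, assume $\|u_l^*\|=\|v_l^*\|$ for all $l$. If $n,m\ge(k\kappa/\zeta)^CL$, then in polynomial time we can compute $\wh\theta$ such that w.h.p.
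\[
\|\wh U-U^*\|,\ \|\wh V-V^*\|\le C_1\kappa^4\zeta,
\]
up to a permutation and, for tanh, sign changes of the pairs. Here $C_1\ge1$ is an absolute constant.
\end{lemma}
\begin{proof}
Put $s_l=\|u_l^*\|$, $t_l=\|v_l^*\|$, $p_l=P^\top u_l^*/s_l$ and $q_l=Q^\top v_l^*/t_l$. Then $s_l,t_l\in[1,\kappa]$ and $\|p_l\|,\|q_l\|\in[1-\zeta,1]$. The matrices $\mathsf P=[p_1\cdots p_k]$ and $\mathsf Q=[q_1\cdots q_k]$ have singular values in $[1/(2\kappa),\kappa]$.

\emph{Moments.} We have $\E[\phi(u_l^{*\top}x)H_i(x)]=c_i(s_l)(u_l^*/s_l)^{\otimes i}$. Also, $H_i(P^\top x)$ is $H_i(x)$ contracted with $P$ in every mode. Therefore
\[
T_{ij}:=\E\big[A(x,y)\,H_i(P^\top x)\otimes H_j(Q^\top y)\big]=\sum_lc_i(s_l)c_j(t_l)\,p_l^{\otimes i}\otimes q_l^{\otimes j}.
\]
We need $T_{10},T_{11},T_{o1}$ and $T_{1o}$. They have $O(k^4)$ entries, and each entry is the mean of a variable with variance $O(k^2\kappa^4)$. Let $\omega=\zeta(k\kappa)^{-C}$, with an exponent that is large compared with those arising below. From $N_0=(k\kappa/\omega)^CL$ independent ratings, entrywise medians of means estimate these tensors to Frobenius error $\omega$ w.h.p.

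To obtain such ratings, scan $\Omega$ and keep a rating if it shares no user or item with one already kept. While fewer than $n/4$ are kept, the next is kept with probability at least $1/2$. So we obtain $N_0$ ratings w.h.p. The selection does not look at the features, so the kept pairs are independent Gaussian samples.

\emph{Directions.} For $g\in\R^k$, contract the first $o-1$ modes of $T_{o1}$ with $g$, and multiply the resulting matrix on the right by $T_{11}^{-1}$. This gives
\[
K(g)=\mathsf P\diag(\nu_1,\dots,\nu_k)\mathsf P^{-1},\qquad\nu_l=\frac{c_o(s_l)}{c_1(s_l)}\langle g,p_l\rangle^{o-1}.
\]
Let $g\sim\N(0,I_k)$ and $l\ne j$. Given $\langle g,p_j\rangle$, the density of $\langle g,p_l\rangle$ is $O(\kappa)$. By Lemma~\ref{lem:coeff}, $\Pr[|\nu_l-\nu_j|\le\gamma]\lesssim\kappa\sqrt\gamma$ for $\gamma\le1$. Take $\gamma=c/(k^4\kappa^2)$. With probability at least $1/2$, all gaps exceed $\gamma$ and $\|g\|\le2\sqrt k$. Draw $CL$ vectors $g$. Among those of norm at most $2\sqrt k$, choose the one whose estimated matrix $\wh K(g)$ has the largest minimum distance between eigenvalues.

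For every such $g$, we have $\mathsf P^{-1}\wh K(g)\mathsf P=\diag(\nu)+E$ with $\|E\|\le(k\kappa)^C\omega$. By Gershgorin's theorem, the eigenvalues of $\wh K(g)$ can be matched to the $\nu_l$ within $2k^2\|E\|\le\gamma/8$. So w.h.p.\ the chosen $g$ has true gaps at least $\gamma/2$. The eigenvalues of the real matrix $\wh K(g)$ are then real and simple. Let $z$ be a unit eigenvector of $\diag(\nu)+E$ whose eigenvalue $\wh\nu$ is matched to $\nu_l$. The identity $(\wh\nu-\nu_j)z_j=(Ez)_j$ shows that the part of $z$ outside coordinate $l$ has norm at most $4\|E\|/\gamma$. Thus the unit eigenvectors of $\wh K(g)$ give the vectors $\wt p_l=\pm p_l/\|p_l\|$, in some order, to accuracy $(k\kappa)^C\omega$.

\emph{Signs, pairing and norms.} We describe the remaining steps for exact inputs, and then account for the errors. Let $p^1,\dots,p^k$ be the basis dual to $\wt p_1,\dots,\wt p_k$. Then
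\[
T_{10}(p^l)=\pm c_1(s_l)c_0(t_l)\|p_l\|,
\]
with the same sign as in $\wt p_l$. For sigmoid and ReLU, this number has absolute value at least $c$, and we use it to make the sign positive. For tanh, we may assume the sign is positive after replacing $(u_l^*,v_l^*)$ by its negative. Next,
\[
T_{11}(p^l,\cdot)=h_l\wt q_l,\qquad\text{where}\quad\wt q_l=q_l/\|q_l\|,\quad h_l=c_1(s_l)c_1(t_l)\|p_l\|\|q_l\|\ge c .
\]
This determines $\wt q_l$ and $h_l$. For ReLU, set $\wh s_l=\wh t_l=2\sqrt{h_l}$, which lies in $[(1-\zeta)s_l,s_l]$. For sigmoid and tanh, compute
\[
-\frac{T_{31}(p^l,p^l,p^l,\wt q_l)}{h_l}=\varrho(s_l)\|p_l\|^2,\qquad
-\frac{T_{13}(p^l,\wt q_l,\wt q_l,\wt q_l)}{h_l}=\varrho(t_l)\|q_l\|^2 .
\]
Clip these numbers to $[\varrho(1),\varrho(\kappa)]$ and apply $\varrho^{-1}$ to obtain $\wh s_l$ and $\wh t_l$. By Lemma~\ref{lem:coeff}, in all cases $|\wh s_l-s_l|+|\wh t_l-t_l|\lesssim\kappa^3\zeta$.

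Return $\wh u_l=\wh s_lP\wt p_l$ and $\wh v_l=\wh t_lQ\wt q_l$. With exact inputs,
\[
\wh U=PP^\top U^*\diag\Big(\frac{\wh s_l}{s_l\|p_l\|}\Big),\qquad\text{so}\qquad\|\wh U-U^*\|\le\zeta+C\kappa^4\zeta .
\]
The same holds for $\wh V$.

These last steps invert a matrix with least singular value at least $1/(2\kappa)$ and contract tensors of norm at most $(k\kappa)^C$. They also divide by, or take roots of, numbers that are at least $c$, and apply the $O(\kappa^3)$-Lipschitz clipped inverse of $\varrho$. Each operation is $(k\kappa)^C$-Lipschitz within distance $(k\kappa)^{-C}$ of its exact input, and the sign tests have margin $c$. So using the estimated inputs changes the output by at most $(k\kappa)^C\omega\le\zeta$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:init} and~\ref{thm:recovery}}\label{app:recovery}

\begin{proof}[Proof of Theorem~\ref{thm:init}]
We have $T\lesssim\log(k\kappa)\lesssim L$. Condition on the user group and the item group of every rating. The $2T$ blocks are then independent instances of the sampling model. Each has at least $n/(4T)$ users and items and, w.h.p., at least $m/(32T^2)$ ratings.

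Consider round $t$, and condition on the earlier rounds having succeeded. Relabel $\theta^*$ to match the current estimate. This changes neither the ratings nor the singular values. Apply Lemma~\ref{lem:moment} with $\varepsilon=2^{-(t-1)}$. Since $M(\wh\theta)+\E[r\,xy^\top]=M(\theta^*)$, we get
\[
e:=\|M(\wh\theta)+\wh M-M(\theta^*)\|\le(\kappa L)^C\,2^{-t}\Big(\sqrt{d/n}+\sqrt{kd/m}\Big),
\]
where $n$ and $m$ again refer to the whole sample.

The matrix $M(\theta^*)$ has rank $k$, so Weyl's inequality gives $\|(I-PP^\top)M(\theta^*)\|\le2e$. The diagonal factor in \eqref{eq:M} has entries $c_1(s_l)c_1(t_l)/(s_lt_l)\gtrsim\kappa^{-2}$, and $\sigma_k(V^*)\ge1$. Hence $\|(I-PP^\top)U^*\|\lesssim\kappa^2e$. The same holds for $Q$ and $V^*$. By \eqref{eq:global}, both quantities are at most $\zeta=2^{-t}/(C_1\kappa^4)$.

Since $t\le T$, we have $\zeta\ge(k\kappa)^{-C}$. So \eqref{eq:global} also makes block $2t$ large enough for Lemma~\ref{lem:tensor}, which returns an estimate with error at most $2^{-t}$. A union bound over the rounds completes the proof.
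\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
For ReLU, first multiply all ratings by $\kappa$. The new ratings are generated by $\sqrt\kappa\,(U^*D,V^*D^{-1})$ with $D_{ll}=(\|v_l^*\|/\|u_l^*\|)^{1/2}$. In this parameter the two columns of each unit have equal norm, and all singular values lie in $[1,\kappa^2]$. We run the algorithm with $\kappa^2$ in place of $\kappa$, and divide its iterates by $\sqrt\kappa$. So we may assume the extra hypothesis of Theorem~\ref{thm:init}.

Condition \eqref{eq:global} implies \eqref{eq:q1}. Apply Theorems~\ref{thm:init} and~\ref{thm:local}, each with failure probability $\delta/2$. The initialization returns $\theta_0$ with $\|\theta_0-\theta^*\|_F\le\sqrt{2k}\,2^{-T}\le R$, up to a permutation and, for tanh, sign changes. These operations commute with the gradient step, so we may ignore them.

Run gradient descent on $f_1$ from $\theta_0$, using the whole sample and $\eta=c/(\kappa^2k)$. Theorem~\ref{thm:local} holds for all starting points at once, so it applies although $\theta_0$ depends on the sample. Summing its bounds on the step lengths shows that the iterates converge to a point of $\cM$. They are within $\epsilon$ of that point after $\kappa^Ck\log(k\kappa/\epsilon)$ steps. Each step takes $O(mkd)$ operations, and the initialization takes polynomial time.
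\end{proof}

\section{The Lower Bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\mathcal O:\R^{2kd}\to\R^m$ send $\theta$ to its ratings on $\Omega$. Outside a closed null set, all columns of $\theta$ are nonzero, $\mathcal O$ is real analytic, and its derivative has locally constant rank. Put $\nu=k$ for ReLU and $\nu=0$ otherwise. Each equivalence class of such a parameter is a finite union of manifolds of dimension $\nu$.

We claim that the kernel of the derivative has dimension greater than $\nu$. If $m<2kd-k$, this follows by counting dimensions. Otherwise, by symmetry, suppose $n_1<d$. The kernel contains the $\nu$ rescaling directions, whose $V$-components are linearly independent. It also contains a direction that fixes $V$ and moves $u_1$ orthogonally to all user features. This proves the claim.

By the constant rank theorem, $\mathcal O$ is locally a coordinate projection in suitable smooth coordinates, with fibers of dimension greater than $\nu$. An estimator is constant on each fiber. So it succeeds there on at most one equivalence class, which is a null subset of the fiber. Fubini's theorem, applied in countably many charts, finishes the proof.
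\end{proof}

\end{document}
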